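# One-Draw Criteria for the Correctness and Convergence Rate of a Sampler for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study InferX, the Metropolis–Hastings sampler of Hur, Nori, Rajamani and Samuel for programs with branches, loops and hard observations. Their main theorem asserts that sample averages converge. It gives no rate, and it needs a hypothesis on the proposals.

We show that the worst-case behaviour of InferX is determined by how its proposals act on a single draw. We consider almost surely terminating programs with Borel expressions whose observations hold with probability $Z>0$. The sampler starts at its first successful run and takes unmatched draws from the prior.

First, we give a necessary and sufficient condition for correctness on all such programs. Second, we characterize, up to arbitrarily small losses in the exponents, when correlations decay polynomially on a time scale that is polynomial in $1/Z$ and exponential in the median run length. Third, we show that a one-draw entropy inequality is necessary and sufficient for such a bound to hold with no dependence on run length. The converses concern bounds whose exponent of $1/Z$ lies in a stated range, which does not restrict the decay exponent. The main tool is a coupling of two executions that may draw their variables in different orders and from different distributions.

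## 1 Introduction

A probabilistic programming system takes responsibility for inference. Its sampler should therefore come with guarantees that do not require a new analysis of each program. Hur, Nori, Rajamani and Samuel [12] designed InferX with this aim. It records the values drawn for each variable and proposes a new run by perturbing them. Their Theorem 4.1 states that the sample average approaches the denotational semantics of the program.

Their proof verifies the Metropolis–Hastings (MH) acceptance ratio. This establishes invariance of the posterior, but convergence can still fail for some proposals. Later work proves invariance or convergence for other samplers and richer languages [5, 10, 18], again without rates. The rates known to us either concern independent proposals [17] or impose regularity on the target [2, 8, 9, 15]. A program with arbitrary branches and observations need not have that regularity.

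We give conditions on the proposals alone. Throughout, programs terminate almost surely, may use Borel expressions, and pass their observations with probability $Z>0$. Unmatched draws come from the prior, and sampling starts at the first passing run. Let $L$ be the posterior median of the number of draws. For two primitive distributions $\Delta,\Delta'$, let $M_{\Delta\Delta'}$ be the measure of accepted one-draw moves from $\Delta$ to $\Delta'$. We prove the following.

1. InferX is correct on every program if and only if each $M_{\Delta\Delta'}$ charges every rectangle whose sides have positive probability (Theorem 4.1).

2. Let $0<a\le b$. A bound on lag-$t$ covariances of the form
$$\big(Ce^{cL}Z^{-(1+a+b)}/t\big)^{1/a},$$
valid for all programs, forces $M_{\Delta\Delta'}(A\times A')\ge\eta\,\Delta(A)^{1+a}\Delta'(A')^{1+b}$ for some $\eta>0$. Conversely, this inequality gives such a bound for all larger $a$ and $b$ (Theorem 4.2).

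3. For $0<a\le b$, the bound holds with $c=0$ if and only if the measures $M_{\Delta\Delta'}$ satisfy an entropy inequality with the same exponents (Theorem 4.3).

These results give finite-sample error bounds for the averages considered in [12]. For example, take unit-variance Gaussian primitives with bounded means, and random-walk proposals of standard deviation $\sigma$. Every program with a bounded return value then has mean squared error at most $\kappa^{-\min(1,\sigma^2)+o(1)}$ after $\kappa$ samples. For $\sigma<1$, a single program shows that this exponent is optimal.

## 2 Overview

Three examples show what a general theorem has to handle.

**Example 1 (a gap).**

```
x ~ Gaussian(0, 1);
observe(|x| > 1);
return (x > 0);
```

Suppose the proposal adds a uniform number from $[-1,1]$ to the previous value. The acceptance ratio is computed correctly, but the sign of $x$ never changes. The sample average is $0$ or $1$, whereas the correct answer is $1/2$.

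**Example 2 (traps).** Let $S=[0,1]\cup\bigcup_{j\ge3}[j!,\,j!+1]$.

```
x ~ Gaussian(0, 1);
observe(x in S);
return (x > 1);
```

Gaussian steps can cross every gap in $S$, so they give the correct limit. However, the remote intervals hold the chain for so long that the error can decay more slowly than the Monte Carlo rate. Section 5 computes the exponent.

**Example 3 (reordering).**

```
z ~ Gaussian(0, 1);
if (z > 0) then { x ~ Gaussian(0, 1); y ~ Gaussian(tanh(x), 1); }
           else { y ~ Gaussian(0, 1); x ~ Gaussian(tanh(y), 1); }
return (x, y);
```

Suppose the old run takes the first branch and the new run takes the second. The move of $x$ depends on the new value of $y$. The acceptance factor for $y$ depends on the old value of $x$. Neither pair of draws comes first, so the usual induction over coordinates does not apply.

**Approach.** We bound from below the flow of the chain between any two sets of runs. To do so, we couple the prior conditioned on one set with the prior conditioned on the other. For each pair of draws with the same address we choose a one-draw coupling, and we multiply their densities.

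Despite the circular dependence in Example 3, this product is a martingale in the clock of either run. It therefore defines a coupling, and its relative entropy is a sum over draws. The resulting flow bound gives the convergence rate. The converses come from programs that repeat one pair of distributions many times.

## 3 Probabilistic Programs

We use the language Prob of [12]. It has deterministic and probabilistic assignments, `observe`, sequencing, conditionals, while loops and a return expression. Values lie in $\mathrm{Val}=\mathbb Z\uplus\mathbb R$. Expressions and predicates may be arbitrary Borel functions of the state. The upper bounds hold for every sublanguage, while the converses use this freedom.

Fix a *library* $\mathcal D$ of primitive distributions. This is a Borel-parametrized family of probability densities on $\mathrm{Val}$, not all of them point masses. We identify each density with its measure. A probabilistic assignment draws from a member of $\mathcal D$ that may depend on the state.

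A *run* is the list $\omega=(v_1,\dots,v_n)$ of drawn values in execution order, and $|\omega|=n$. The *history* $h_i=(v_1,\dots,v_{i-1})$ determines whether there is an $i$-th draw. If there is, it also determines the distribution $\Delta_{h_i}$ and the *address* of that draw. The address is $(x,\ell)$ if the draw is the $\ell$-th one made for variable $x$. Addresses within a run are distinct. Grouping the values by variable gives the lists used in [12].

As in the evaluator of [12], execution continues after a failed observation. **By a program we always mean a program over $\mathcal D$ that terminates almost surely and passes all its observations with positive probability.**

Let $P$ be the prior law of a run and $G$ the set of passing runs. Define
$$Z=P(G),\qquad \pi=P(\,\cdot\mid G),\qquad L=\min\{\ell:\pi(|\omega|\le\ell)\ge1/2\}.$$
By [12, Theorem 1.6], the denotational semantics assigns to a $[0,1]$-valued function of the return value its expectation under $\pi$.

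## 4 Algorithm

Suppose the previous run drew $v$ from $\Delta$ at some address, and the current run needs a draw from $\Delta'$ at that address. InferX takes it from a proposal density $\mathrm{Prop}(\Delta',\Delta,v)(\cdot)$, which we assume to be jointly Borel. In [12] the proposal does not depend on $\Delta$, and our results include that case. A draw with no previous value is taken from $\Delta'$ itself, as in the implementation of [12].

For $\Delta(v)\Delta'(v')>0$, put
$$k_{\Delta\Delta'}(v,v')=\frac{\mathrm{Prop}(\Delta',\Delta,v)(v')}{\Delta'(v')},\qquad
m_{\Delta\Delta'}(v,v')=\min\{k_{\Delta\Delta'}(v,v'),\,k_{\Delta'\Delta}(v',v)\}.$$
Both functions are zero elsewhere. The *one-draw flow* is the measure
$$M_{\Delta\Delta'}=m_{\Delta\Delta'}\cdot(\Delta\otimes\Delta').$$
We omit the subscripts when they are clear. For all $v$ and $v'$,
$$\int m(v,u)\,\Delta'(du)\le1,\qquad \int m(u,v')\,\Delta(du)\le1. \tag{1}$$

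For runs $\omega,\omega'$, let $\hat k(\omega,\omega')$ and $\hat m(\omega,\omega')$ be the products of $k$ and of $m$ over their common addresses. Each factor uses the two distributions and the two values at that address.

**InferX.**

1. Run the program from the prior until a run passes. Call that run $X_0$.
2. Given $X_t=\omega$, execute the program with the proposals above to obtain $\omega'$. Reject at once if a proposed value has density zero under its primitive distribution.
3. Accept with probability $\mathbf 1_G(\omega')\min\{1,\hat k(\omega',\omega)/\hat k(\omega,\omega')\}$. Set $X_{t+1}=\omega'$ on acceptance and $X_{t+1}=\omega$ otherwise.

The ratio in step 3 is the ratio $\beta$ of [12]. Step 2 changes at most $|\omega|$ draws, each by a finite likelihood ratio. Unless it is rejected early, the proposed execution is therefore absolutely continuous with respect to the prior, and so it terminates almost surely.

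The proposed run has density $\hat k(\omega,\cdot)$ with respect to $P$. Accepted moves have density $\mathbf 1_G(\omega')\min\{\hat k(\omega,\omega'),\hat k(\omega',\omega)\}$. Hence the transition kernel $T$ is $\pi$-reversible, the chain is stationary, and
$$\int_B T(\omega,B')\,\pi(d\omega)\ \ge\ \frac1Z\int_{B\times B'}\hat m\;d(P\otimes P)\qquad(B,B'\subseteq G). \tag{2}$$
Write $\bar f_\kappa=\kappa^{-1}\sum_{t<\kappa}f(X_t)$.

**Conditions on one draw.** Let $\mathrm{KL}(\gamma\|M)=\int\log(d\gamma/dM)\,d\gamma$, with value $\infty$ unless $\gamma\ll M$. Here $\gamma$ is a probability measure and $M$ has mass at most one. Each condition below must hold for all $\Delta,\Delta'\in\mathcal D$, with the same constants.

- The proposals are **connecting** if $M_{\Delta\Delta'}(A\times A')>0$ whenever $\Delta(A)\Delta'(A')>0$.

- They satisfy **Rect$(a,b)$** if there is $\eta>0$ such that, for all Borel sets $A,A'$,
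$$M_{\Delta\Delta'}(A\times A')\ge\eta\,\Delta(A)^{1+a}\Delta'(A')^{1+b}.$$

- They satisfy **Ent$(a,b,c)$** if any two probability measures $\nu,\nu'$ on $\mathrm{Val}$ have a coupling $\gamma$ with
$$\mathrm{KL}(\gamma\|M_{\Delta\Delta'})\le(1+a)\,\mathrm{KL}(\nu\|\Delta)+(1+b)\,\mathrm{KL}(\nu'\|\Delta')+c.$$

**Rates.** Let $a,b>0$ and $c\ge0$. We say that InferX *has rate* $(a,b,c)$ if there is $C\ge1$ such that, for every program, every Borel function $f$ from runs to $[0,1]$, and every $t\ge1$,
$$\big|\mathrm{Cov}(f(X_0),f(X_t))\big|\le(\theta/t)^{1/a},\qquad\text{where }\ \theta=Ce^{cL}Z^{-(1+a+b)}. \tag{3}$$

**Theorem 4.1 (correctness).** If the proposals are connecting, then $\bar f_\kappa\to\pi(f)$ almost surely for every program and every $\pi$-integrable $f$. Otherwise, there is a program with two draws and a Boolean return value whose sample average almost surely converges to a wrong value.

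The pseudocode of [12] accepts the first run even if an observation fails. The first assertion of Theorem 4.1 also holds for that initialization. The remaining results use step 1 as stated above.

**Theorem 4.2 (polynomial rates).** Let $0<a\le b$.

1. If Rect$(a,b)$ holds, then for all $a'>a$ and $b'>b$ there is $c$ such that InferX has rate $(a',b',c)$.
2. If InferX has rate $(a,b,c)$ for some $c$, then Rect$(a,b)$ holds.

**Theorem 4.3 (rates independent of run length).** Let $0<a\le b$. InferX has rate $(a,b,0)$ if and only if Ent$(a,b,0)$ holds. In that case (3) holds with $C=4^{2+a+b}/a$.

The assumption $a\le b$ is used only in the converses. Since $b$ can always be increased, it does not restrict the decay exponent $1/a$.

**Corollary 4.4 (error of the sample average).** Suppose InferX has rate $(a,b,c)$. For every program, every Borel $f$ with values in $[0,1]$, and every $\kappa\ge\theta$,
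$$\mathbb E\big(\bar f_\kappa-\pi(f)\big)^2\le C_a\cdot
\begin{cases}
\theta/\kappa & a<1,\\
(\theta/\kappa)\log(e\kappa/\theta) & a=1,\\
(\theta/\kappa)^{1/a} & a>1,
\end{cases}$$
where $C_a$ depends only on $a$. If $a<1$, then $\sqrt\kappa(\bar f_\kappa-\pi(f))$ converges in law to a centred, possibly degenerate, Gaussian. If $a>1$, the converses in Theorems 4.2 and 4.3 remain true with this error bound assumed in place of (3).

## 5 Evaluation

We evaluate the criteria analytically for three families of proposals.

**Gaussian random walks.** Let $\mathcal D=\{N(\mu,1):|\mu|\le R\}$, and propose $v'\sim N(v,\sigma^2)$. Write $\varphi_\sigma$ for the density of $N(0,\sigma^2)$. The library densities are at most one, so $m(v,v')\ge\varphi_\sigma(v-v')$.

Let $\Delta=N(\mu,1)$ and $\Delta'=N(\mu',1)$. A set of $\Delta$-probability $p$ has at least half of its mass in the region $(v-\mu)^2\le2\log(4/p)$, and likewise for $\Delta'$. For $0<\delta\le1$,
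$$(v-v')^2\le(1+\delta)(v-\mu)^2+2(1+1/\delta)\big((v'-\mu')^2+4R^2\big).$$
Hence Rect$(a,b)$ holds with $a=(1+\delta)/\sigma^2$ and $b=2(1+1/\delta)/\sigma^2$.

By Theorem 4.2, every program over this library has covariances $O(t^{-s})$ for each $s<\sigma^2$. For bounded $f$, the mean squared error is at most $\kappa^{-\min(1,\sigma^2)+o(1)}$. If $\sigma>1$, it is $O(1/\kappa)$ and the central limit theorem holds.

Example 2 shows that the exponent $\sigma^2$ is optimal. The interval $[j!,j!+1]$ has posterior mass $\exp(-(1+o(1))(j!)^2/2)$. Its distance from the rest of $S$ is $d_j=(1-o(1))j!$, so each step leaves it with probability at most $2e^{-d_j^2/(2\sigma^2)}$. Put $\kappa_j=\lfloor e^{d_j^2/(2\sigma^2)}/4\rfloor$. With probability at least $\kappa_j^{-\sigma^2-o(1)}$, the first $\kappa_j$ samples all lie in this interval and return $1$. The correct answer is below $1/2$. Thus the mean squared error at $\kappa_j$ is at least $\kappa_j^{-\sigma^2-o(1)}$.

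If the means are unrestricted, the proposals remain connecting. However, the mass of $M_{\Delta\Delta'}$ tends to zero as $|\mu-\mu'|\to\infty$. InferX is then correct on every program but has no rate of the form (3).

**Autoregressive proposals.** Let $\mathcal D$ consist of all nondegenerate Gaussians, and fix $0<\rho<1$. Standardize the old value to $u$, form $\rho u+\sqrt{1-\rho^2}\,\xi$ with $\xi\sim N(0,1)$, and rescale to the new distribution. In standardized coordinates, $M$ is the centred Gaussian whose covariance matrix $\Sigma$ has unit diagonal and off-diagonal entry $\rho$. We claim that
$$\text{Ent}(a,b,0)\iff ab\ge\rho^2(1+a)(1+b).$$

Under the condition on the right, Borell's reverse hypercontractive inequality [4, 20] gives $M^n(A\times A')\ge\Delta^n(A)^{1+a}\Delta'^n(A')^{1+b}$ for every $n$. Lemma B.3 then gives Ent$(a,b,0)$.

Conversely, take $\nu=N(y_1,1)$ and $\nu'=N(y_2,1)$. Every coupling has mean $y$, so its relative entropy with respect to $M$ is at least $y^\top\Sigma^{-1}y/2$. Thus Ent$(a,b,0)$ forces $\Sigma^{-1}\preceq\mathrm{diag}(1+a,1+b)$, which is the stated condition.

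The decay exponents available without dependence on run length are therefore exactly those below $(1-\rho^2)/\rho^2$.

**Finite libraries.** Suppose $\mathcal D$ is finite and its members have finite support. Exactly one of three cases occurs.

1. *Some $m$ vanishes at a pair of support points.* InferX is then incorrect on some program, by Theorem 4.1.

2. *Every $m$ is positive on the supports, but some $M$ has mass below one.* InferX is then correct. However, on some programs with $n+1$ draws and no observations, its error stays above a constant for $e^{\Omega(n)}$ iterations. This follows from (7) and (9) in Appendix B.

3. *Every $m$ is positive on the supports, and every $M$ has mass one.* InferX then has rate $(a,a,0)$ for some $a$.

To prove case 3, let $\lambda$ and $\delta$ be the least positive values of the functions $m$ and of the library densities. By (1), $M$ couples $\Delta$ and $\Delta'$. Let $r=d\nu/d\Delta$, $r'=d\nu'/d\Delta'$ and $D=\mathrm{KL}(\nu\|\Delta)+\mathrm{KL}(\nu'\|\Delta')$. Pinsker's inequality gives
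$$\|r-1\|_\infty^2+\|r'-1\|_\infty^2\le D/(2\delta^2).$$

If $D\le\lambda^2\delta^2/2$, then $m(v,v')+r(v)+r'(v')-2$ is nonnegative. It is the density, with respect to $\Delta\otimes\Delta'$, of a coupling $\gamma$ of $\nu$ and $\nu'$, and $\mathrm{KL}(\gamma\|M)\le\chi^2(\gamma\|M)\le D/(2\lambda\delta^2)$. For larger $D$, the product coupling has relative entropy at most $D+\log(1/\lambda)=O(D)$. So Ent$(a,a,0)$ holds for some $a$, and Theorem 4.3 applies.

## 6 Related work

The sampler, its acceptance ratio and its semantics are due to Hur et al. [12]. The closest later convergence theorem is that of Borgström, Dal Lago, Gordon and Szymczak [5]. They prove convergence in total variation, without a rate, for a trace MH sampler with Gaussian perturbations in a higher-order language. Handa, Mansinghka and Rinard [10] give asymptotic guarantees for composed inference steps. Mak, Zaiser and Ong [18] prove invariance for nonparametric involutive samplers, and Crăciun et al. [6] develop Hamiltonian Monte Carlo for lazy programs. These works cover language features and samplers that we do not treat. For InferX, we add finite-sample bounds and matching necessary conditions.

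With independent prior proposals, the lag-$t$ covariance is exactly $(1-Z)^t\,\mathrm{Var}_\pi f$. This is a special case of the theory of independence samplers [17]. Our bounds do not improve on it. They describe general proposals, and the converses show that the slower worst-case rates are real. Rates for local proposals with Gaussian priors appear in [2, 8, 9] and, recently, in Kim and Rao [15]. These results assume regularity of the likelihood, and several obtain geometric convergence from it. We allow any Borel observation and any control flow.

Our proofs use several established ideas. Lower bounds on the flow between two sets in a product space come from reverse hypercontractivity, due to Borell [4] and developed by Mossel, Oleszkiewicz and Sen [20]. Its formulation through couplings and relative entropy, on which Ent is modelled, appears in Kamath [13] and in Beigi and Nair [3]. Coupling conditional laws one coordinate at a time is Marton's method [19]. Lemma B.1 is a weak Poincaré argument in the sense of [1, 21]. Lemmas A.2 and A.3 resemble greedy rejection sampling and its entropy analysis [11]. The step that we believe to be new is Lemma A.1, which needs neither a product prior nor a common order of the coordinates.

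## 7 Summary

For the programs and initialization considered here, correctness of InferX is equivalent to positivity of its one-draw flows on rectangles. For $a\le b$, its polynomial rates correspond to polynomial lower bounds on those flows, and its length-independent rates correspond exactly to an entropy inequality. Each condition is checked once for a library of proposals and then applies to every program over that library. Theorem 4.2 leaves open the boundary exponents and the best positive value of $c$.

## A Coupling Two Runs

We use two elementary facts. First, $x\log x\ge-1/e$. So for a probability measure $\gamma\ll M$, where $M$ has mass at most one,
$$\int\big(\log(d\gamma/dM)\big)^-\,d\gamma\le1/e. \tag{4}$$
Second, let $s,\xi>0$ and $x_n\ge0$. Convexity of $x^{-s}$ gives
$$x_n-x_{n+1}\ge\xi x_n^{1+s}\ \text{ for all }n\quad\Longrightarrow\quad x_n^{-s}\ge x_0^{-s}+s\xi n, \tag{5}$$
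with the convention $0^{-s}=\infty$.

### A.1 Combining one-draw couplings

Let $B,B'$ be sets of runs of positive prior probability, with all their runs of length at most $N$. Put $\nu=P(\cdot\mid B)$ and $\nu'=P(\cdot\mid B')$.

Write $P(B\mid h)$ for the probability that execution continued from $h$ ends in $B$. If this is positive and $h$ is followed by a draw, then under $\nu$ that draw has law
$$\nu_h=r_h\Delta_h,\qquad r_h(v)=\frac{P(B\mid hv)}{P(B\mid h)}.$$
Each $r_h$ is bounded. For $\nu$-almost every run, $\sum_i\log r_{h_i}(v_i)$ telescopes to $\log(1/P(B))$. Taking expectations, which (4) permits, gives
$$\mathbb E_\nu\sum_{i\le|\omega|}\mathrm{KL}(\nu_{h_i}\|\Delta_{h_i})=\log\frac1{P(B)}. \tag{6}$$
Define $\nu'_{h'}$ and $r'_{h'}$ in the same way from $B'$.

For a pair of runs, write $i\sim j$ if the $i$-th draw of $\omega$ and the $j$-th draw of $\omega'$ both exist and have the same address. This event is determined by $(h_i,h'_j)$. Each index has at most one partner.

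**Lemma A.1.** Let $\gamma_{h,h'}\ll\nu_h\otimes\nu'_{h'}$ be a Borel family of couplings of $\nu_h$ and $\nu'_{h'}$. There is a coupling $\Gamma\ll\nu\otimes\nu'$ of $\nu$ and $\nu'$ with the following property. For all $i,j$, on the event $i\sim j$, the conditional law of $(v_i,v'_j)$ given $(h_i,h'_j)$ is $\gamma_{h_i,h'_j}$.

**Proof:** Choose jointly Borel densities $w_{h,h'}=d\gamma_{h,h'}/d(\nu_h\otimes\nu'_{h'})$. Integrating $w_{h,h'}$ in either argument gives one, for almost every value of the other argument. Put $w_{ij}=w_{h_i,h'_j}(v_i,v'_j)$ and
$$W_{i,j}=\prod_{p\le i,\ q\le j,\ p\sim q}w_{pq}\qquad(0\le i,j\le N).$$
Let $\mathcal F_{i,j}$ be generated by the first $i$ values of $\omega$ and the first $j$ values of $\omega'$, or by all values of a run that is shorter. Then $W_{i,j}$ is $\mathcal F_{i,j}$-measurable. Expectations in this proof are under $\nu\otimes\nu'$.

Condition on $\mathcal F_{i-1,N}$. This determines whether $i$ has a partner $q\le j$, and it determines $h'_q$ and $v'_q$. If there is no such partner, then $W_{i,j}=W_{i-1,j}$. Otherwise $W_{i,j}=W_{i-1,j}w_{iq}$. In that case $v_i$ has conditional law $\nu_{h_i}$, so $w_{iq}$ has conditional mean one. Together with the symmetric argument, this gives
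$$\mathbb E[W_{i,j}\mid\mathcal F_{i-1,N}]=W_{i-1,j},\qquad
\mathbb E[W_{i,j}\mid\mathcal F_{N,j-1}]=W_{i,j-1}.$$

Iterating these identities gives $\mathbb E[W_{N,N}\mid\mathcal F_{i,N}]=W_{i,N}$ and $\mathbb E[W_{i,N}\mid\mathcal F_{N,j}]=W_{i,j}$. Both $\sigma$-algebras contain $\mathcal F_{i,j}$, so
$$\mathbb E[W_{N,N}\mid\mathcal F_{i,j}]=W_{i,j}.$$

Set $\Gamma=W_{N,N}\cdot(\nu\otimes\nu')$. Its density on $\mathcal F_{i,j}$ is $W_{i,j}$. Since $W_{N,0}=W_{0,N}=1$, its marginals are $\nu$ and $\nu'$.

On the event $i\sim j$, neither index has another partner. Hence $W_{i,j}=W_{i-1,j-1}w_{ij}$. The conditional law of $(v_i,v'_j)$ under $\Gamma$ given $\mathcal F_{i-1,j-1}$ is therefore $w_{h_i,h'_j}\cdot(\nu_{h_i}\otimes\nu'_{h'_j})=\gamma_{h_i,h'_j}$. ∎

### A.2 Constructing one-draw couplings

Fix $\Delta,\Delta'$ and bounded probability densities $r_0,r'_0$ with respect to them. Define
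$$g_n(v,v')=\min\{r_n(v),r'_n(v')\},$$
$$r_{n+1}(v)=r_n(v)-\int g_n\,m\;\Delta'(dv'),\qquad
r'_{n+1}(v')=r'_n(v')-\int g_n\,m\;\Delta(dv).$$
By (1), both sequences are nonnegative and decreasing. They have a common mass $\mu_n=\int r_n\,d\Delta=\int r'_n\,d\Delta'$, and $\mu_n-\mu_{n+1}=\int g_n\,dM$.

Put $g=\sum_n g_n$. If $\mu_n\to0$, then $\gamma=gM$ couples $r_0\Delta$ and $r'_0\Delta'$. The construction is Borel in any parameters.

**Lemma A.2.** If the proposals are connecting, then $\mu_n\to0$.

**Proof:** Let $r_\infty,r'_\infty$ be the pointwise limits. We have
$$\int\min\{r_\infty(v),r'_\infty(v')\}\,dM\le\mu_n-\mu_{n+1}\to0.$$
So $M$ vanishes on $\{r_\infty>0\}\times\{r'_\infty>0\}$. One of the two sides must then have probability zero, and hence $\lim\mu_n=0$. ∎

**Lemma A.3.** If Rect$(a,b)$ holds, $a'>a$ and $b'>b$, then Ent$(a',b',c)$ holds for some $c\ge0$.

**Proof:** First let $\nu=\Delta(\cdot\mid A)$ and $\nu'=\Delta'(\cdot\mid A')$. Put
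$$p=\Delta(A),\quad p'=\Delta'(A'),\quad J=\min\{1/p,1/p'\},\quad s=2+a+b,\quad \xi=\eta\,2^{-1-s}p^{1+a}p'^{1+b}.$$
Apply the construction to $r_0=\mathbf 1_A/p$ and $r'_0=\mathbf 1_{A'}/p'$. Then $g_n\le J$.

Since $r_n\le\mathbf 1_A/p$, the set $\{r_n\ge\mu_n/(2p)\}$ has $\Delta$-measure at least $p\mu_n/2$. The corresponding statement holds for $r'_n$. On the product of these two sets, $g_n\ge J\mu_n/2$. Rect$(a,b)$ therefore gives
$$\mu_n-\mu_{n+1}\ge J\xi\,\mu_n^{1+s}.$$
Taking $n=0$ shows that $J\xi\le1$. By (5), $\mu_n^{-s}\ge(n+1)J\xi$. In particular, $\gamma=gM$ is a coupling.

Let $y>0$ and $n=\lfloor y/(2J)\rfloor$. On $\{g>y\}$ we have $\sum_{j\ge n}g_j\ge g-nJ\ge g/2$. Thus
$$\gamma(g>y)\le2\mu_n\le2(\xi y/2)^{-1/s}.$$
Integrating this tail gives $\int\log^+(\xi g/2)\,d\gamma\le2s$. Hence
$$\mathrm{KL}(\gamma\|M)\le(1+a)\log(1/p)+(1+b)\log(1/p')+c_0,$$
where $c_0$ depends only on $a,b,\eta$.

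Now let $\nu=r\Delta$ have finite relative entropy. Put $p(u)=\Delta(r>u)$ for $u>0$. Then $\nu$ is the mixture of the laws $\Delta(\cdot\mid r>U)$, where $U$ has density $p$. The variable $U$ has the law of $r(V)$ times an independent uniform number from $[0,1]$, with $V\sim\nu$. By (4), $\mathbb E\log^+U\le\mathrm{KL}(\nu\|\Delta)+1$.

For $\delta>0$, compare $p$ with the probability density $(1+1/\delta)^{-1}\max(1,u)^{-1-\delta}$. Nonnegativity of relative entropy gives
$$\mathbb E\log\frac1{p(U)}\le\log(1+1/\delta)+(1+\delta)\big(\mathrm{KL}(\nu\|\Delta)+1\big).$$

Decompose $\nu'$ in the same way with an independent $U'$, and average the couplings from the first part over $(U,U')$. Convexity of $\mathrm{KL}(\cdot\|M)$ gives the entropy inequality with coefficients $(1+\delta)(1+a)$ and $(1+\delta)(1+b)$. Its additive constant depends only on $a,b,\eta,\delta$. Take $\delta$ small enough. ∎

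### A.3 Flow between sets of runs

**Theorem A.4.** Let $B,B'$ be sets of runs of a program, both of positive prior probability.

1. If the proposals are connecting, then $\int_{B\times B'}\hat m\,d(P\otimes P)>0$.
2. If Ent$(a,b,c)$ holds with $a,b,c\ge0$, and all runs in $B'$ have length at most $\ell$, then
$$\int_{B\times B'}\hat m\;d(P\otimes P)\ge e^{-c\ell}P(B)^{1+a}P(B')^{1+b}.$$

**Proof:** By monotone convergence we may assume that the runs in both sets have bounded length. Use the notation of Section A.1, and write $M_{h,h'}$ for $M_{\Delta_h\Delta_{h'}}$. A coupling of $\nu_h,\nu'_{h'}$ is carried by $\{r_h>0\}\times\{r'_{h'}>0\}$. So if it is absolutely continuous with respect to $M_{h,h'}$, it is also absolutely continuous with respect to $\nu_h\otimes\nu'_{h'}$.

*Part 1.* Lemma A.2 gives a Borel family of couplings $\gamma_{h,h'}\ll M_{h,h'}$. Apply Lemma A.1. Under $\Gamma$, every factor of $\hat m$ is positive almost surely. Since $\Gamma\ll P\otimes P$ and $\Gamma(B\times B')=1$, the integral is positive.

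*Part 2.* For each $(h,h')$, consider the couplings of $\nu_h,\nu'_{h'}$ that satisfy the inequality in Ent$(a,b,c)$. Relative entropy is jointly lower semicontinuous in the weak topology, and the couplings of two fixed laws form a compact set. So the admissible couplings are the nonempty compact sections of a Borel set. A Borel set with nonempty compact sections in a Polish space has a Borel selection [14, Theorem 18.18]. Apply Lemma A.1 to such a selection.

For $i\sim j$, let $m_{ij}$ be the corresponding factor of $\hat m$. Put $D_i=\mathrm{KL}(\nu_{h_i}\|\Delta_{h_i})$, and define $D'_j$ likewise. We have $d\gamma_{h,h'}/dM_{h,h'}=w_{h,h'}r_hr'_{h'}/m$. Lemma A.1 therefore gives, on the event $i\sim j$,
$$\mathbb E_\Gamma\Big[\log\frac{w_{ij}}{m_{ij}}\Bigm|h_i,h'_j\Big]
=\mathrm{KL}(\gamma_{h_i,h'_j}\|M_{h_i,h'_j})-D_i-D'_j\le aD_i+bD'_j+c.$$
All the logarithms are integrable, by (4), (6) and Ent$(a,b,c)$.

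Each index has at most one partner, and there are at most $\ell$ matched pairs. Summing, and using (6) for both marginals of $\Gamma$, we obtain
$$\mathbb E_\Gamma\log\frac{W_{N,N}}{\hat m}\le a\log\frac1{P(B)}+b\log\frac1{P(B')}+c\ell.$$
By Jensen's inequality,
$$\int\hat m\,d(\nu\otimes\nu')\ge\mathbb E_\Gamma\frac{\hat m}{W_{N,N}}\ge e^{-c\ell}P(B)^aP(B')^b.$$
Multiply by $P(B)P(B')$. ∎

## B Proofs of Theorems 4.1–4.3 and Corollary 4.4

**Lemma B.1.** Let $a,b>0$ and $c\ge0$. If Ent$(a,b,c)$ holds, then InferX has rate $(a,b,c)$ with $C=4^{2+a+b}/a$.

**Proof:** Put $G_L=G\cap\{|\omega|\le L\}$ and $\tau=4^{1+b}e^{cL}Z^{-(1+a+b)}$. Let $B'\subseteq G_L$ have $\pi(B')\ge1/4$. For $\delta>0$, let $B=\{\omega\in G:T(\omega,B')\le\delta\}$. By (2) and Theorem A.4,
$$\delta\,\pi(B)\ge Z^{-1}e^{-cL}(Z\pi(B))^{1+a}(Z/4)^{1+b}=\pi(B)^{1+a}/\tau.$$
Hence $\pi(B)\le(\tau\delta)^{1/a}$.

Let $\phi:G\to[0,1]$ have variance $V>0$. Let $s$ be a median of $T\phi$ under $\pi(\cdot\mid G_L)$. The sets
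$$B_-=G_L\cap\{T\phi\le s\},\qquad B_+=G_L\cap\{T\phi\ge s\}$$
both have $\pi$-measure at least $1/4$. If $\phi(\omega)\ge s$ and $\omega'\in B_-$, then $|\phi(\omega)-T\phi(\omega')|\ge|\phi(\omega)-s|$. The same holds if $\phi(\omega)\le s$ and $\omega'\in B_+$. Using reversibility in the second equality,
$$\begin{aligned}
V-\mathrm{Var}_\pi(T\phi)&=\mathbb E\big(\phi(X_1)-T\phi(X_0)\big)^2=\mathbb E\big(\phi(X_0)-T\phi(X_1)\big)^2\\
&\ge\int\min\{T(\omega,B_-),T(\omega,B_+)\}\,(\phi(\omega)-s)^2\,\pi(d\omega)\\
&\ge\delta\big(V-2(\tau\delta)^{1/a}\big).
\end{aligned}$$
With $\delta=(V/4)^a/\tau$, the last expression equals $V^{1+a}/(2\cdot4^a\tau)$.

Apply this to $\phi=T^nf$. Put $V_n=\mathrm{Var}_\pi(T^nf)$ and $\theta_0=2\cdot4^a\tau/a\ge1$. By (5) and $V_0\le1$, we get $V_n\le(\theta_0/(n+1))^{1/a}$. Reversibility and the Cauchy–Schwarz inequality now give
$$|\mathrm{Cov}(f(X_0),f(X_t))|\le\sqrt{V_{\lfloor t/2\rfloor}V_{\lceil t/2\rceil}}\le(2\theta_0/t)^{1/a}.$$
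This is (3) with the stated $C$. ∎

**Test programs.** Fix $\Delta_0\in\mathcal D$ and a Borel set $F$ with $q=\Delta_0(F)\in(0,1)$. Let $\Delta,\Delta'\in\mathcal D$, and let $A,A'\subseteq\mathrm{Val}^n$ be Borel sets with $\Delta^n(A)\Delta'^n(A')>0$. Consider the program

```
z ~ Δ0;
if (z in F) then { x1 ~ Δ;  ...; xn ~ Δ;  observe((x1,...,xn) in A);  }
            else { x1 ~ Δ'; ...; xn ~ Δ'; observe((x1,...,xn) in A'); }
return (z in F);
```

Let $f$ be its return value. Put $p=q\Delta^n(A)$ and $p'=(1-q)\Delta'^n(A')$. Then
$$Z=p+p',\qquad L=n+1,\qquad V:=\mathrm{Var}_\pi f=pp'/Z^2.$$
Define the measure
$$M^{(n)}=\min\Big\{\prod_i k_{\Delta\Delta'}(v_i,v'_i),\ \prod_i k_{\Delta'\Delta}(v'_i,v_i)\Big\}\cdot(\Delta^n\otimes\Delta'^n).$$
In particular, $M^{(1)}=M$.

For nonnegative numbers, $\min\{xy,x'y'\}\le(x+x')\min\{y,y'\}$. Apply this with $x,x'$ the two factors for the draw of $z$, each of which integrates to at most one. It follows that a given step changes $f$ from $1$ to $0$ with probability at most $2M^{(n)}(A\times A')/Z$. Therefore
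$$\mathrm{Cov}(f(X_0),f(X_t))=V-\Pr\big(f(X_0)=1,\ f(X_t)=0\big)\ge V-2tM^{(n)}(A\times A')/Z. \tag{7}$$
The mean squared error of $\bar f_t$ is an average of covariances at lags below $t$. It thus satisfies the same lower bound.

**Lemma B.2.** Suppose InferX has rate $(a,b,c)$ with $a\le b$. There is $\eta>0$ such that, for all $\Delta,\Delta',n,A,A'$,
$$M^{(n)}(A\times A')\ge\eta\,e^{-cn}\,\Delta^n(A)^{1+a}\Delta'^n(A')^{1+b}. \tag{8}$$

**Proof:** We may assume that both sets have positive probability. In the test program take $t=\lceil\theta(2/V)^a\rceil\le2\theta(2/V)^a$. By (3), the covariance at lag $t$ is at most $V/2$. By (7),
$$M^{(n)}(A\times A')\ge\frac{ZV}{4t}\ge\frac{e^{-c(n+1)}}{2^{3+a}C}\,(pp')^{1+a}Z^{b-a}.$$
Since $Z\ge p'$ and $b\ge a$, we have $(pp')^{1+a}Z^{b-a}\ge p^{1+a}p'^{1+b}$. This gives (8), with $\eta$ depending only on $a,b,c,C,q$. ∎

**Lemma B.3.** Suppose $M=M_{\Delta\Delta'}$ is a probability measure. Suppose also that, for some $\eta>0$ and all $n,A,A'$,
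$$M^n(A\times A')\ge\eta\,\Delta^n(A)^{1+a}\Delta'^n(A')^{1+b}.$$
Then the pair $\Delta,\Delta'$ satisfies the inequality in Ent$(a,b,0)$.

**Proof:** We use Sanov's theorem [7, Theorem 6.2.10]. For independent samples from a law $R$ on a Polish space, the empirical measures satisfy the large deviation principle in the weak topology. The rate function is $\mathrm{KL}(\cdot\|R)$, and its sublevel sets are compact.

Let $\nu,\nu'$ be such that $E=(1+a)\mathrm{KL}(\nu\|\Delta)+(1+b)\mathrm{KL}(\nu'\|\Delta')$ is finite. Fix a metric for weak convergence and $\delta\in(0,1)$. Let $A_n$ consist of the sequences whose empirical measure is at distance at most $\delta$ from $\nu$. Define $A'_n$ likewise from $\nu'$.

Sanov's lower bound and the hypothesis give
$$\liminf_n n^{-1}\log M^n(A_n\times A'_n)\ge-E.$$
The event $A_n\times A'_n$ says that the joint empirical measure has marginals within $\delta$ of $\nu$ and $\nu'$. This is a closed set of measures. By Sanov's upper bound, it contains a measure $\gamma_\delta$ with $\mathrm{KL}(\gamma_\delta\|M)\le E+\delta$.

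By compactness, the $\gamma_\delta$ have a limit point $\gamma$ as $\delta\to0$. It couples $\nu$ and $\nu'$, and lower semicontinuity gives $\mathrm{KL}(\gamma\|M)\le E$. ∎

**Proof of Theorem 4.1:** Suppose the proposals are connecting. By (2) and Theorem A.4, every set $B$ with $0<\pi(B)<1$ has positive flow to its complement. So the stationary chain is ergodic, and Birkhoff's theorem gives the almost sure limit. In particular, the limit holds from $\pi$-almost every initial run.

Now suppose that the first prior run is accepted unconditionally. Theorem A.4 with $B'=G$ shows that $\int_G\hat m(\omega,\cdot)\,dP>0$ for $P$-almost every $\omega$. The chain therefore enters $G$ after finitely many steps. Its entrance law is absolutely continuous with respect to $\pi$, so the same limit holds.

If the proposals are not connecting, take a test program with $n=1$ and $M(A\times A')=0$. By (7) and reversibility, its return value almost surely never changes. The sample average is $0$ or $1$, while $\pi(f)=p/Z$ lies strictly between them. ∎

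**Proof of Theorem 4.2:** Part 1 follows from Lemmas A.3 and B.1. Part 2 is Lemma B.2 with $n=1$. ∎

**Proof of Theorem 4.3:** Sufficiency is Lemma B.1. For necessity, fix $\Delta,\Delta'$. Write $k=k_{\Delta\Delta'}(v,v')$ and $k^*=k_{\Delta'\Delta}(v',v)$, and put $H=\int\sqrt{kk^*}\,d(\Delta\otimes\Delta')$.

Both $k$ and $k^*$ integrate to at most one, so
$$0\le\int\big(\sqrt k-\sqrt{k^*}\big)^2\,d(\Delta\otimes\Delta')\le2-2H.$$
Thus $H\le1$. Moreover, $H=1$ implies that $k=k^*=m$ almost everywhere and that $M$ has mass one. Since a minimum is at most a geometric mean,
$$M^{(n)}(\mathrm{Val}^n\times\mathrm{Val}^n)\le H^n. \tag{9}$$

If InferX has rate $(a,b,0)$, then (8) and (9) give $H^n\ge\eta$ for every $n$. Hence $H=1$. So $M$ is a probability measure and $M^{(n)}=M^n$. Now (8) is the hypothesis of Lemma B.3, which gives Ent$(a,b,0)$. ∎

**Proof of Corollary 4.4:** By stationarity and (3), for $\kappa\ge\theta\ge1$,
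$$\mathbb E(\bar f_\kappa-\pi(f))^2\le\frac2\kappa\sum_{t<\kappa}|\mathrm{Cov}(f(X_0),f(X_t))|
\le\frac2\kappa\Big(2\theta+\int_\theta^\kappa(\theta/t)^{1/a}\,dt\Big).$$
Evaluating the integral gives the three bounds.

The chain is ergodic by (3), and for $a<1$ the covariances are summable. The Kipnis–Varadhan theorem [16] states that a square-integrable function of a stationary, reversible, ergodic chain satisfies the central limit theorem when its asymptotic variance is finite. This proves the second assertion.

For the last assertion, absorb $C_a$ into $C$. The converses use (3) only in Lemma B.2, at a single time $t\ge\theta$ and in combination with (7). The lower bound in (7) also holds for the mean squared error, so the same proof applies. ∎
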